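\documentclass[10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{definition}{section}
\numberwithin{lem}{section}
\numberwithin{thm}{section}
\numberwithin{rem}{section}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Inapproximability of Low-rank Matrix Completion\\ on Fixed Block Patterns in Characteristic Zero}
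\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In this paper, we prove a limit on how far the trimming method of Ma and Cheng can be improved. Trimming finds the minimum rank of an incomplete matrix whose columns have nested sets of known positions. It therefore comes within a factor $w$ when the columns split into $w$ such chains, and within a constant factor on each fixed block pattern. We show that in characteristic zero no polynomial time method makes this constant independent of the pattern, unless $\mathrm{P}=\mathrm{NP}$. For every $C$ there is a single block pattern on which approximating the minimum rank within a factor $C$ is NP-hard; only the size and the contents of the blocks depend on the input. Again in characteristic zero, three chains already give NP-hardness for some factor $1+\varepsilon$, while two chains can be solved exactly. The main step, valid over every field, simulates additive equations between unknown blocks by the pattern alone.
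\end{abstract}

\section{Introduction}

Suppose that a large matrix is cut into a few blocks, some known and some unknown, and that we want a completion of the least possible rank. This is the situation when a few data sets are merged, each covering its own rows and columns. The pattern then has almost no combinatorial structure, and one may hope that linear algebra solves the problem, at least approximately.

Ma and Cheng \cite{MC} give support for this hope. They call one column a donor for another if it is known wherever the other is known, and they trim away the columns that are spanned by their donors. Their closing proposition says that trimming attains the minimum rank, over any field, when the columns form a chain under the donor relation. Treating $w$ chains separately loses at most a factor $w$, however large the blocks are. Exact formulas are known for triangular and banded block patterns \cite{W89,W93}, and chordal bipartite patterns are the subject of a conjecture in \cite{CJRW}. Block cycles are studied in \cite{GW}, and a related broadcast problem with three users is solved in \cite{YJ}.

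For unrestricted patterns, rank three completion is NP-hard \cite{Pee} and is as hard as solving polynomial equations \cite{Shi}. Approximation within any constant is NP-hard over finite fields \cite{CH23}. Over the reals there are hardness results for bounded or positive semidefinite completions \cite{HMRW,CH25}, and strong gaps are known for finding a low-rank matrix in a linear space of matrices \cite{GRT}. The completion results just listed write the hard instance into a pattern that grows with the input, so they do not apply to a fixed block pattern. For a fixed diagram of linear maps, the closest result we know is Ringel's theorem that every projective variety is a Grassmannian of subrepresentations for any given wild acyclic quiver \cite{Rin}. It concerns exact solutions and gives no gap.

In this paper, we show that the loss must grow without bound as $w$ grows, for any polynomial time method, if the field has characteristic zero and $\mathrm{P}\ne\mathrm{NP}$. For every $C$ we construct one block pattern on which a factor $C$ is NP-hard, with known entries in $\{0,\pm1\}$ and no restriction on the completion (Theorem \ref{thm:main}). Over the same fields, some factor $1+\varepsilon$ is NP-hard already for $w=3$ (Theorem \ref{thm:three}), whereas $w=2$ is solvable exactly.

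Section \ref{sect:prelim} sets up notation. Section \ref{sect:sim} shows how a pattern can impose equations between unknown blocks. Section \ref{sect:inv} uses property (T) to store many discrete choices in a bounded number of matrices. Section \ref{sect:main} combines the two, and Section \ref{sect:three} treats three chains and two chains.

\section{Minimum Rank on a Block Pattern}
\label{sect:prelim}

As in \cite{MC}, $\mr M$ is the least rank of a completion $\bar M$ of the incomplete matrix $M$ over a field $\F$. We write $[c]=\{1,\dots,c\}$. To approximate $\mr M$ within a factor $C$ is to output a number between $\mr M$ and $C\mr M$.

Our hard instances have integer entries. A completion over a field of characteristic zero lies in a finitely generated subfield, which embeds in $\mathbb C$. It is thus enough to construct completions over $\mathbb Q$ and to prove lower bounds over $\mathbb C$.

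\subsection{Donor Width}

\begin{definition}
A \emph{block pattern} is a finite array of the symbols ``known'' and ``unknown''. A matrix has this pattern if it is partitioned into blocks that are entirely known or entirely unknown as the array prescribes. A \emph{chain} is a set of columns whose sets of known positions are nested. The \emph{donor width} of $M$ is the least number of chains that cover its columns.
\end{definition}

A pattern with $w$ block columns gives donor width at most $w$. If $M=[M_1|\cdots|M_w]$ and each $M_i$ is a chain, then
\begin{equation}
\mr M\le \mr M_1+\dots+\mr M_w\le w\mr M, \label{eq:w}
\end{equation}
and trimming computes the middle term.

\subsection{Distance between Subspaces}

For subspaces $X,Y$ of a finite-dimensional space, put
\[
[X:Y]=\dim X-\dim(X\cap Y),\qquad \dist(X,Y)=[X:Y]+[Y:X].
\]
We shall use the following elementary facts freely. Here $A$ is any linear map.
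\begin{align}
[X:Z]&\le [X:Y]+[Y:Z],\\
[AX:AY]&\le [X:Y], \label{eq:image}\\
[X\cap Z:Y\cap Z]&\le [X:Y]. \label{eq:meet}
\end{align}

\section{Simulation of Block Equations}
\label{sect:sim}

In a completion problem each unknown block occurs only once. The usual gadgets that tie blocks together add a large known amount to the rank, and this destroys a multiplicative gap. We show how to tie them together while keeping the gap.

\begin{definition}
A \emph{block system} consists of finite sets $\cA,\cB$ and a family $\cT$ of nonempty subsets of $J=\cA\times\cB$. Given $n\times n$ matrices $G=(G_T)_{T\in\cT}$, its equations are
\begin{equation}
\sum_{(a,b)\in T}Y(a,b)=G_T\qquad(T\in\cT), \label{eq:system}
\end{equation}
where $Y$ is an $\cA\times\cB$ array of $n\times n$ blocks. We call $G$ \emph{consistent} if there is a solution, and we let $r(G)$ be the least rank of a solution.
\end{definition}

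Equations with minus signs are included. Indeed, we may stack $Y$ on a second array $Y^-$ and add the equations $Y(a,b)+Y^-(a,b)=0$, which does not change the rank.

\begin{thm}
\label{thm:sim}
For every block system there are an integer $c$ and a block pattern, with each known block marked by $0$ or by some $T\in\cT$, such that the following holds over every field. Let $G$ be consistent, with blocks of any size $n$, and let $M_G$ be obtained by putting $0$ or $G_T$ in the marked blocks. Then
\[
\mr M_G\le c\,r(G)\qquad\mbox{and}\qquad r(G)\le \frac9c\mr M_G+n .
\]
\end{thm}

The proof takes up the rest of this section.

\subsection{The Pattern}

Let $t=|J|+1$. We use a prime $q\ge t$ and integers $s,z$, to be chosen at the end, and put $c=3z$. The \emph{row slots} are the elements of $J\sqcup([s]\times\cA)$, and the \emph{column slots} are the elements of $J\sqcup([s]\times\cB)$. Let $m$ be the larger of the two numbers of slots. We require $z\ge\max(m,2tq)$.

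There is one block row for each injection $u$ of the row slots into $[c]$, and one block column for each injection $v$ of the column slots into $[c]$. We say that $u$ \emph{uses} the points of its image. Let $\mu(u,v)=\{(x,y):u(x)=v(y)\}$. The known blocks are
\begin{equation}
M_G(u,v)=\begin{cases}
0&\mbox{if }\mu(u,v)=\emptyset,\\
G_T&\mbox{if }\mu(u,v)=\{(k,k):k\in T\},\ T\in\cT,\\
0&\mbox{if }\mu(u,v)=\{(k,k),((l,a),(l',b))\},\ k=(a,b),\ l,l'\in[s].
\end{cases}\label{eq:pattern}
\end{equation}

Suppose $Y$ is a solution of rank $r$, and factor it as $Y(a,b)=A_aB_b$ with inner dimension $r$. Let the row slot $(a,b)$ carry $A_a$ and the row slot $(l,a)$ carry $-A_a$. Let the column slots $(a,b)$ and $(l,b)$ carry $B_b$. Give $u$ the row of $c$ blocks that has the matrix carried by $x$ in position $u(x)$ and zeros elsewhere, and give $v$ the analogous column. Their product is a sum over $\mu(u,v)$ that agrees with \eqref{eq:pattern}. Hence $\mr M_G\le cr$, which is the first inequality.

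\subsection{Decomposition of a Completion}

Now let $\bar M$ be a completion of minimum rank, and write this rank as $\rho z$. Relabel $[c]$ by a uniformly random permutation. This preserves \eqref{eq:pattern}, so $\bar M$ becomes a random completion whose distribution is invariant under permutations of $[c]$.

Split $[c]$ into sets $\Omega_R,\Omega_C,\Omega_0$ of size $z$. For $I\subseteq\Omega_0$, let $\cR_I$ be the set of block rows that use only points of $\Omega_R\cup I$. Let $\cC_I$ be the set of block columns that use only points of $\Omega_C\cup I$. We abbreviate $\bar M[\cR_I,\cC_{I'}]$ to $\bar M[I,I']$. This matrix is zero when $I\cap I'=\emptyset$.

\begin{lem}
\label{lem:basic}
\textup{(a)} If $|I\cup I'|\le z/2$, then $\E\rank\bar M[I,I']\le2\rho|I\cap I'|$.

\textup{(b)} Let $\Theta'\subseteq\Theta\subseteq[c]$. Let $\cR$ be a set of block rows that is closed under permutations of $\Theta$, and let $\cC$ be a set of block columns that use no point of $\Theta$. Delete from $\bar M[\cR,\cC]$ the block rows that use a point of $\Theta'$. Then the expected rank drops by at most the fraction $m|\Theta'|/|\Theta|$ of its value. The same holds if an identity block is appended to every block row, and with rows and columns exchanged.
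\end{lem}

\begin{proof}
(a) Let $i=|I\cap I'|>0$. Keep $I\setminus I'$ and $I'\setminus I$ fixed, and move $I\cap I'$ through at least $z/(2i)$ disjoint positions in the rest of $\Omega_0$. The resulting matrices have the same expected rank. They are the diagonal blocks of a block diagonal matrix made of rows and columns of $\bar M$, so their ranks add up to at most $\rho z$.

(b) By invariance we may take $\Theta'$ to be a random subset of $\Theta$ of the given size, independent of $\bar M$. Choose a basis among the scalar rows. Each member of it is deleted with probability at most $m|\Theta'|/|\Theta|$.
\end{proof}

For $j\in\Omega_0$, choose a largest nonsingular submatrix $H_j$ of $\bar M[\{j\},\{j\}]$, with scalar rows $\alpha_j$ and scalar columns $\beta_j$. For $u\in\cR_{\Omega_0}$ and $v\in\cC_{\Omega_0}$, put
\[
P_j(u)=\bar M[u,\beta_j]H_j^{-1},\qquad Q_j(v)=\bar M[\alpha_j,v].
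\]
Note that $P_j(u)=0$ unless $u$ uses $j$, and likewise for $Q_j(v)$. Define the remainder $Z$ by
\begin{equation}
\bar M(u,v)=\sum_{j\in\Omega_0}P_j(u)Q_j(v)+Z(u,v). \label{eq:decomp}
\end{equation}

\begin{lem}
\label{lem:decomp}
If $I\subseteq\Omega_0$ and $|I|=t$, then $\E\rank Z[I,I]\le\rho\,(2t/q+4q^2mt/z)$.
\end{lem}

\begin{proof}
Apart from zero rows and columns, $Z[I,I']$ is the Schur complement of $\diag(H_j:j\in I\cap I')$ in $\bar M[I,I']$. Hence
\begin{equation}
\rank Z[I,I']=\rank\bar M[I,I']-\sum_{j\in I\cap I'}\rank\bar M[\{j\},\{j\}]. \label{eq:schur}
\end{equation}
In particular $\E\rank Z[I,I]$ is the same for all sets of size $t$.

Suppose $|I|=|I'|=t$ and $I\cap I'=\{j\}$. Apply Lemma \ref{lem:basic}(b) to the rows, with $\Theta'=I\setminus\{j\}$ and $\Theta=\Omega_R\cup\Theta'$, and then in the same way to the columns. What remains is $\bar M[\{j\},\{j\}]$. By part (a) and \eqref{eq:schur},
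\[
\E\rank Z[I,I']\le4\rho mt/z .
\]

Identify a subset $W$ of $\Omega_0$ with $[t]\times\F_q$. The graphs of the affine functions are $q^2$ subsets $I_1,\dots,I_{q^2}$ of $W$ of size $t$, and any two share at most one point. The block matrix $(Z[I_x,I_y])_{x,y}$ has rank at most $\rank Z[W,W]$, whose expectation is at most $2\rho tq$. Subtracting its off-diagonal blocks leaves a block diagonal matrix. Therefore
\[
q^2\,\E\rank Z[I,I]\le2\rho tq+q^4\cdot4\rho mt/z. \qedhere
\]
\end{proof}

\subsection{Recovering a Solution}

The factor $P_j(u)$ may depend on all of $u$, and not only on the slot that $u$ places at $j$. The $s$ spare copies of $\cA$ are there to deal with this dependence.

Identify $J$ with a subset of $\Omega_0$. Choose $h\in\Omega_0\setminus J$ and let $I=J\cup\{h\}$. Fix a block row $u_0$ with $u_0(k)=k$ for $k\in J$ and with all other slots in $\Omega_R$. Fix a block column $v_0$ in the same way, using $\Omega_C$. Put
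\[
\eta=1/s+1/q+q^2m/z .
\]
For random matrices, $A\approx B$ will mean $\E\rank(A-B)=O(\eta(n+\rho))$, with a constant that depends only on the block system. This relation respects products and sums with boundedly many terms. Lemma \ref{lem:decomp} says $Z[I,I]\approx0$.

A \emph{combination} of block rows is a formal sum $\bu=\sum\Lambda_uu$ with $n\times n$ coefficients, which may be random. We write $P_j(\bu)=\sum\Lambda_uP_j(u)$, and similarly for $\bar M$ and $Z$. Combinations of block columns have their coefficients on the right.

\begin{lem}
\label{lem:move}
Let $S\subseteq J$ and $a\in\cA$. There are $l\in[s]$ and a combination $\bu_{S,a}=\sum\Lambda_uu$ such that
\[
\sum\Lambda_u\approx I_n,\qquad P_k(\bu_{S,a})\approx P_k(u_0)\quad(k\in S),
\]
and every $u$ in it has $u(k)=k$ for $k\in S$, has $u(l,a)=h$, and has all other slots in $\Omega_R$. Symmetrically, there is a combination $\bv_{S,b}$ of block columns for each $b\in\cB$.
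\end{lem}

\begin{proof}
Let $\Theta=\Omega_R\cup(I\setminus S)$. Let $\cR$ consist of the block rows with $u(k)=k$ for $k\in S$ and all other slots in $\Theta$. Then $u_0\in\cR\subseteq\cR_I$. Put $X(u)=[\,I_n\,|\,\bar M[u,\cC_S]\,]$, and let $V$ be the sum of the row spaces of the $X(u)$, $u\in\cR$. By Lemma \ref{lem:basic}(a), $\E\dim V\le n+2\rho t$.

Let $V(l,\omega)$ be the same sum over those $u\in\cR$ with $u(l,a)=\omega$. Write $\omega_l=u_0(l,a)$, and set $V_0=V$ and $V_l=V_{l-1}\cap V(l,\omega_l)$. Every $V_l$ contains the row space of $X(u_0)$, and
\[
\sum_{l=1}^s[V_{l-1}:V(l,\omega_l)]=\dim V_0-\dim V_s\le\dim V .
\]
The transposition of $\omega_l$ and $h$ preserves $\cR$. It fixes $\omega_1,\dots,\omega_{l-1}$ and every member of $\cC_S$. So $[V_{l-1}:V(l,h)]$ and $[V_{l-1}:V(l,\omega_l)]$ have the same expectation. For some $l$, this expectation is at most $(n+2\rho t)/s$.

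From the block rows that define $V(l,h)$, delete those that use a point of $J\setminus S$. The remaining ones have the required form. By Lemma \ref{lem:basic}(b), applied with $\Theta\setminus\{h\}$, the expected loss of dimension is at most $(n+2\rho t)mt/z$. Hence there are coefficients on the remaining block rows with $\sum\Lambda_uX(u)\approx X(u_0)$. Both claims follow, because the columns $\beta_k$ belong to $\cC_S$ when $k\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Put $y_k=P_k(u_0)Q_k(v_0)$ for $k\in J$. Let $T\in\cT$ and take any $a\in\cA$. Every block row of $\bu_{T,a}$ meets $v_0$ as in the second case of \eqref{eq:pattern}. By \eqref{eq:decomp} and Lemmas \ref{lem:decomp} and \ref{lem:move},
\begin{equation}
G_T\approx\bar M(\bu_{T,a},v_0)\approx\sum_{k\in T}P_k(\bu_{T,a})Q_k(v_0)\approx\sum_{k\in T}y_k. \label{eq:sum}
\end{equation}
Next let $\bu_a=\bu_{\{a\}\times\cB,\,a}$ and $\bv_b=\bv_{\cA\times\{b\},\,b}$. Their members share exactly the points $(a,b)$ and $h$, as in the third case of \eqref{eq:pattern}. Thus
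\begin{equation}
0=\bar M(\bu_a,\bv_b)\approx y_{(a,b)}+P_h(\bu_a)Q_h(\bv_b). \label{eq:hub}
\end{equation}
Define $Y(a,b)=-P_h(\bu_a)Q_h(\bv_b)$. The whole array $Y$ factors through the order of $H_h$, so $\E\rank Y\le2\rho$. By \eqref{eq:sum} and \eqref{eq:hub}, the errors $D_T=\sum_{(a,b)\in T}Y(a,b)-G_T$ satisfy $D_T\approx0$.

Since $G$ is consistent, so is $(D_T)$. A generalized inverse of the scalar coefficient matrix of \eqref{eq:system} gives a solution for $(D_T)$ of the form $\sum_TC_T\otimes D_T$, with scalar $\cA\times\cB$ matrices $C_T$. Its rank is at most $|\cA|\sum_T\rank D_T$. Subtracting it from $Y$ gives an exact solution for $G$. Hence
\[
r(G)\le2\rho+O(\eta(n+\rho)).
\]
Choose $q$ and $s$, and then $z$, so large that the last term is at most $n+\rho$. These choices depend only on the block system. Since $\rho=3\mr M_G/c$, the second inequality follows.
\end{proof}

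\section{Almost Invariant Subspaces}
\label{sect:inv}

Let $\Gamma=\mathrm{EL}_3(\mathbb Z[x])$, generated by the twelve elementary matrices $e_{ij}(1),e_{ij}(x)$ with $i\ne j$. This group has property (T), by a theorem of Shalom and Vaserstein; see \cite{EJ}, which covers all finitely generated rings. Thus there is $\kappa>0$ such that, in every unitary representation,
\begin{equation}
\sum_g\|g\xi-\xi\|^2\ge\kappa\|\xi-\xi_0\|^2. \label{eq:T}
\end{equation}
Here $g$ runs over the twelve generators, and $\xi_0$ is the projection of $\xi$ onto the fixed vectors.

For a subspace $H$ of a representation, put $\partial H=\sum_g[gH:H]$. For irreducible representations, the next lemma is the dimension expansion argument of Lubotzky and Zelmanov \cite{LZ}. We need it for reducible ones, and we add a scaling step in the manner of \cite{KN,BCCT}. Kazhdan and Polishchuk \cite{KP} treat the different hypothesis that $[gH:H]$ is small for all group elements.

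\begin{lem}
\label{lem:stable}
Let $H$ be a subspace of a finite-dimensional unitary representation $U$ of $\Gamma$. Then $\dist(H,H_0)\le(12/\kappa)\,\partial H$ for some invariant subspace $H_0$.
\end{lem}

\begin{proof}
We first show that $\dim H\le(6/\kappa)\,\partial H$ under the assumption
\begin{equation}
\dim(H\cap Y)\le\tfrac12\dim Y\quad\mbox{for every invariant }Y. \label{eq:half}
\end{equation}
Let $\mathcal P$ be the set of Hermitian operators $A$ with $0\prec A\preceq I$ that commute with $\Gamma$. Let $A_H$ be the compression of $A$ to $H$, and put
\[
f(A)=\log\det A_H-\tfrac23\log\det A .
\]

To see that $f$ has a minimum on $\mathcal P$, suppose that $\det A\to0$ along a minimizing sequence. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$, and put $\lambda_{d+1}=1$. Pass to a subsequence on which the orthonormal eigenbases converge and the set of indices $j$ with $\lambda_j<\lambda_{j+1}$ is constant. Let $Y_j$ be the span of the first $j$ limit vectors. For the indices in that set, $Y_j$ is a limit of invariant subspaces and so is invariant.

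Let $S=\{j:H\cap Y_j\ne H\cap Y_{j-1}\}$. In the limit basis, $H$ projects bijectively onto the coordinates in $S$. By the Cauchy--Binet formula, eventually $\det A_H\ge\gamma\prod_{i\in S}\lambda_i$ for a fixed $\gamma>0$. By \eqref{eq:half},
\[
-\sum_{i\in S}\log\lambda_i=\sum_j\dim(H\cap Y_j)\log\frac{\lambda_{j+1}}{\lambda_j}\le\sum_j\frac j2\log\frac{\lambda_{j+1}}{\lambda_j}=-\tfrac12\log\det A .
\]
So $f(A)\ge\log\gamma-\frac16\log\det A\to\infty$, a contradiction. A minimizing sequence therefore stays in a compact part of $\mathcal P$.

Let $A$ be a minimizer, and let $P$ be the orthogonal projection onto $H'=A^{1/2}H$. Let $Q$ be the average of the conjugates of $P$ over the closure of the image of $\Gamma$. Then $Q$ is the Hilbert--Schmidt projection of $P$ onto the operators commuting with $\Gamma$. Also $Q\succeq0$ and $\tr Q=\dim H$. The curve $A^{1/2}(I-\tau Q)A^{1/2}$ lies in $\mathcal P$ for small $\tau\ge0$. Differentiating $f$ at $\tau=0$ gives $-\tr PQ+\frac23\tr Q\ge0$. Hence
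\[
\|P-Q\|^2=\dim H-\tr PQ\ge\tfrac13\dim H .
\]
On the other hand, $\|gPg^{-1}-P\|^2\le2[gH':H']=2[gH:H]$. Applying \eqref{eq:T} to the conjugation action gives $\dim H\le(6/\kappa)\,\partial H$.

In general, let $H_0$ be an invariant subspace nearest to $H$. For invariant $Y\supseteq H_0$,
\[
0\le\dist(H,Y)-\dist(H,H_0)=\dim(Y/H_0)-2\dim\big((H\cap Y)/(H\cap H_0)\big).
\]
So the image of $H$ in $U/H_0$ satisfies \eqref{eq:half}, and \eqref{eq:image} gives $[H:H_0]\le(6/\kappa)\,\partial H$. Orthogonal complementation preserves $\dist$, $\partial$ and invariance. The same argument therefore bounds $[H^\perp:H_0^\perp]=[H_0:H]$.
\end{proof}

\subsection{Many Representations of One Dimension}
\label{sect:reps}

Given an index set of size $N$, choose a prime $p$ with $N\le p\le2N$ and regard the indices as distinct residues modulo $p$. For an index $v$, the substitution $x\mapsto v$ maps $\Gamma$ onto $\mathrm{SL}_3(\F_p)$. This group acts doubly transitively on the projective plane over $\F_p$. The complex functions on the plane with sum zero thus form an irreducible unitary representation $S_v$ of $\Gamma$, of dimension $D=p^2+p$.

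All the $S_v$ have the same underlying space. We use its basis $\delta_\omega-\delta_{\omega_0}$, in which every permutation of the plane has entries in $\{0,\pm1\}$. The element $e_{12}(x-v)$ acts trivially on $S_{v'}$ only for $v'=v$, so the $S_v$ are pairwise nonisomorphic. Hence the invariant subspaces of $U=\bigoplus_vS_v$ are the sums $U_I=\bigoplus_{v\in I}S_v$. Those of $U\oplus U$ are the sums $\bigoplus_vS_v\otimes F_v$ with subspaces $F_v\subseteq\mathbb C^2$.

\section{Hardness for Every Constant Factor}
\label{sect:main}

\begin{thm}
\label{thm:main}
For every $C\ge1$ there are a block pattern and an integer $c$ for which the following problem is NP-hard. Given a matrix $M$ with this pattern, with $n\times n$ blocks and known entries in $\{0,\pm1\}$, distinguish between the cases
\begin{itemize}
\item $\mr M\le cn$ over $\mathbb Q$, and
\item $\mr M>C\,cn$ over every field of characteristic zero.
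\end{itemize}
\end{thm}

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi:\Sigma\to\Sigma$ on each edge $v\to v'$, where edges are directed from left to right. A labeling of the vertices by $\Sigma$ satisfies the edge if $\pi$ sends the label of $v$ to the label of $v'$. The value is the largest fraction of edges that one labeling satisfies.

For each $\delta>0$ there are $\Sigma$ and $\Delta$ such that it is NP-hard to distinguish value $1$ from value at most $\delta$ on $\Delta$-regular graphs. This is parallel repetition \cite{Raz} applied to 3SAT-5 \cite{Fei}. That construction has constant left and right degrees $\Delta_1,\Delta_2$. Taking $\Delta_1$ clones of each left vertex and $\Delta_2$ clones of each right vertex makes the graph regular and preserves the value.

Split the edges into $\Delta$ perfect matchings, and split each of these according to the map $\pi$. We get a fixed list of matchings, some possibly empty, each with a single map.

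\subsection{The Block System}

Let the graph have $N$ vertices. Take $U=\bigoplus_vS_v$ from Section \ref{sect:reps}, and let $n=ND$. We use a fixed alphabet of \emph{letters}. Each letter $g$ has an $n\times n$ matrix $\hat g$ and a map $\pi_g:\Sigma\to\Sigma$.
\begin{itemize}
\item The twelve generators of $\Gamma$ are letters, with their matrices on $U$ and with $\pi_g$ the identity.
\item Each matching is a letter, with its own map. Its matrix sends $S_v$ to $S_{v'}$ by the identity matrix for each of its edges $v\to v'$, and it vanishes on the other summands.
\end{itemize}
For a word $w$, let $\hat w$ and $\pi_w$ be the corresponding products. The entries of $\hat w$ lie in $\{0,\pm1\}$.

Fix an integer $\ell$. The unknown is $Y=\diag(Y_\sigma:\sigma\in\Sigma)$, where the block rows and columns of each $Y_\sigma$ are indexed by the words of length at most $\ell$. Besides those that make $Y$ block diagonal, the equations are
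\begin{align}
\sum_\sigma Y_\sigma(\emptyset,w)&=\hat w&&(|w|\le\ell),\label{eq:a}\\
Y_\tau(w',gw)&=\sum_{\sigma:\,\pi_g(\sigma)=\tau}Y_\sigma(w'g,w)&&(|w'|,|w|<\ell),\label{eq:b}
\end{align}
for all letters $g$ and labels $\tau$. This block system depends only on $\Sigma,\Delta,\ell$. The instance enters only through the right-hand sides $G$. These are always consistent: fix a label $\sigma_0$, and let $Y_\tau(w',w)$ be $\hat w'\hat w$ if $\pi_w(\sigma_0)=\tau$ and $0$ otherwise.

\begin{lem}
\label{lem:yes}
If the value is $1$, then $r(G)\le n$ over $\mathbb Q$.
\end{lem}

\begin{proof}
Take a labeling that satisfies every edge. Let $X_\sigma$ be the projection onto the sum of the $S_v$ with label $\sigma$. Then $\sum_\sigma X_\sigma=I$ and $X_\tau\hat g=\sum_{\pi_g(\sigma)=\tau}\hat gX_\sigma$. So $Y_\sigma(w',w)=\hat w'X_\sigma\hat w$ is a solution, of rank $\sum_\sigma\rank X_\sigma=n$.
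\end{proof}

\subsection{Recovering a Labeling}

\begin{lem}
\label{lem:no}
Let $C'\ge1$, and let $\ell$ be large enough in terms of $\Sigma$ and $\Delta$. If $r(G)\le C'n$ over $\mathbb C$, then the value is at least $1/(64C'^2)$.
\end{lem}

The proof borrows three standard ideas. One is to pass to a level at which dimensions nearly stop growing, as is done with moment matrices in \cite{GRT}. The second is the Schreier--Zassenhaus refinement. The third is to decode a Boolean function to its essential variables, as in \cite{AGH}.

\begin{proof}
Take a solution with $\sum_\sigma\rank Y_\sigma\le C'n$. The implied constants below depend only on $\Sigma$ and $\Delta$, and not on $\ell$.

\emph{Step 1: kernels.} For $0\le j\le\ell$, let $L^j$ be the space of families $x=(x_w)_{|w|\le j}$ with $x_w\in U$. Padding with zeros gives $L^j\subseteq L^{j+1}$. A letter $g$ maps $L^j$ to $L^{j+1}$ by moving the entry in position $w$ to position $gw$. The map $\ev x=\sum_w\hat wx_w$ satisfies $\ev(gx)=\hat g\ev x$. For $\sigma\in\Sigma$ and $\Lambda\subseteq\Sigma$, define
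\begin{align*}
Z_\sigma^j&=\Big\{x\in L^j:\sum_wY_\sigma(w',w)x_w=0\mbox{ whenever }|w'|\le\ell-j\Big\},\\
K_\Lambda^j&=L^j\cap\bigcap_{\sigma\notin\Lambda}Z_\sigma^j,\qquad H_\Lambda^j=\ev K_\Lambda^j .
\end{align*}
The codimension of $Z_\sigma^j$ in $L^j$ is at most $\rank Y_\sigma$. Clearly $H_\Sigma^j=U$, and \eqref{eq:a} gives $H_\emptyset^j=0$. By \eqref{eq:b}, if $j<\ell$ and $x\in L^j$ lies in $Z_\sigma^j$ for all $\sigma\in\pi_g^{-1}(\tau)$, then $gx\in Z_\tau^{j+1}$. Hence
\begin{equation}
\hat gH_\Lambda^j\subseteq H_{\pi_g(\Lambda)}^{j+1}\qquad(j<\ell). \label{eq:edge}
\end{equation}

A \emph{tower} is a sequence of subspaces $X^j$ of $L^j$, of $U$, or of $U\oplus U$, such that $X^j+gX^j\subseteq X^{j+1}$ for the twelve generators. The sequences $L$, $Z_\sigma$, $K_\Lambda$ and $\ker\ev$ are towers. So are sums and intersections of towers, and their images under $\ev$. Operations and inclusions between towers are meant level by level.

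\emph{Step 2: refinement.} Call an inclusion $X\subseteq X'$ of towers in $L$ \emph{empty} for $\Lambda$ if $\ev(X'\cap K_\Lambda)=\ev(X\cap K_\Lambda)$. Call it \emph{full} for $\Lambda$ if
\[
X'=X+(X'\cap K_\Lambda)\quad\mbox{and}\quad X'\cap K_\Lambda\cap\ker\ev\subseteq X .
\]
By the modular law, the three steps of
\[
X\subseteq X+(X'\cap K_\Lambda\cap\ker\ev)\subseteq X+(X'\cap K_\Lambda)\subseteq X'
\]
are empty, full and empty, and both properties pass to the steps of any further refinement. Do this for each $\Lambda\ni\sigma$ in turn. For each $\sigma$ we obtain a sequence of $O(1)$ towers
\[
Z_\sigma=X_0\subseteq X_1\subseteq\dots\subseteq X_k=L
\]
in which every step is empty or full for every $\Lambda\ni\sigma$.

Put $H_{i,\Lambda}=\ev(X_i\cap K_\Lambda)$, so that $H_{0,\Lambda}=H_{\Lambda\setminus\{\sigma\}}$ and $H_{k,\Lambda}=H_\Lambda$. If step $i$ is full for both $\Lambda$ and $\Lambda'$, form the tower
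\[
R=\{(\ev x,\ev x'):x\in X_i\cap K_\Lambda,\ x'\in X_i\cap K_{\Lambda'},\ x-x'\in X_{i-1}\}
\]
in $U\oplus U$. Fullness for $\Lambda'$ shows that the first projection of $R$ is $H_{i,\Lambda}$, and that $R\cap(U\oplus0)=H_{i-1,\Lambda}\oplus0$. The same holds in the second coordinate with $\Lambda'$ in place of $\Lambda$.

\emph{Step 3: choosing a level.} Over all $\sigma$ there are $O(1)$ towers $H_{i,\Lambda}$ and $R$, and they include every $H_\Lambda$. Their dimensions are at most $2n$. So there is $j<\ell$ such that each of them grows by $O(n/\ell)$ from level $j$ to level $j+1$. Fix this level and drop the superscript.

By Lemma \ref{lem:stable}, each of these subspaces is within distance $O(n/\ell)$ of an invariant one. For a subspace $H\subseteq U$, choose a vertex set $I(H)$ such that $U_{I(H)}$ is nearest to $H$. Define the list of a vertex $v$ by
\[
E_v=\{\sigma:\ v\in I(H_\Lambda)\setminus I(H_{\Lambda\setminus\{\sigma\}})\mbox{ for some }\Lambda\ni\sigma\}.
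\]

\emph{Step 4: the lists are short.} Fix $\sigma$, and put $I_{i,\Lambda}=I(H_{i,\Lambda})\setminus I(H_{i-1,\Lambda})$. If $\sigma\in E_v$, then $v$ belongs to some $I_{i,\Lambda}$. An empty step has $I_{i,\Lambda}=\emptyset$, and every step has
\[
D\,|I_{i,\Lambda}|\le[H_{i,\Lambda}:H_{i-1,\Lambda}]+O(n/\ell)\le\dim(X_i/X_{i-1})+O(n/\ell).
\]
Suppose step $i$ is full for $\Lambda$ and $\Lambda'$, and let $\bigoplus_vS_v\otimes F_v$ be an invariant subspace nearest to $R$. By Step 2, \eqref{eq:image} and \eqref{eq:meet}, the set $I_{i,\Lambda}$ differs in $O(N/\ell)$ vertices from the set of $v$ for which $F_v$ has nonzero first projection and does not contain the first axis. This condition says that $F_v$ is a line other than the two axes, so it is symmetric in the two coordinates. Hence $I_{i,\Lambda}$ and $I_{i,\Lambda'}$ differ in $O(N/\ell)$ vertices.

It follows that $D\,|\bigcup_\Lambda I_{i,\Lambda}|\le\dim(X_i/X_{i-1})+O(n/\ell)$. Summing over $i$ and then over $\sigma$, we get
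\begin{equation}
\sum_v|E_v|\le\frac1D\sum_\sigma\rank Y_\sigma+O(N/\ell)\le C'N+O(N/\ell). \label{eq:short}
\end{equation}

\emph{Step 5: the lists agree.} Call an edge $v\to v'$ with map $\pi$ \emph{good} if $v\in I(H_\Lambda)$ implies $v'\in I(H_{\pi(\Lambda)})$ for every $\Lambda$. For a matching $g$, \eqref{eq:edge} and Step 3 give
\[
[\hat gU_{I(H_\Lambda)}:U_{I(H_{\pi_g(\Lambda)})}]=O(n/\ell).
\]
Each edge of $g$ that fails for $\Lambda$ contributes $D$ to the left side. So all but $O(N/\ell)$ edges are good.

Removing one label at a time shows that $v\in I(H_\Lambda)$ implies $v\in I(H_{\Lambda\cap E_v})$. Since $H_\Sigma=U$, every $v$ lies in $I(H_{E_v})$. Along a good edge we get $v'\in I(H_{\pi(E_v)})$, and then $v'\in I(H_{\pi(E_v)\cap E_{v'}})$. Since $H_\emptyset=0$, all lists are nonempty, and $\pi(E_v)\cap E_{v'}\ne\emptyset$ on good edges.

Take $\ell$ so large that \eqref{eq:short} is at most $2C'N$ and three quarters of the edges are good. By regularity, the mean of $|E_v|+|E_{v'}|$ over the edges is at most $4C'$. So at least a quarter of the edges are good and have $|E_v|+|E_{v'}|\le8C'$. Labels drawn independently and uniformly from the lists satisfy each such edge with probability at least $1/(16C'^2)$.
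\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $C'=9C+1$ and take $\delta<1/(64C'^2)$. This fixes $\Sigma$ and $\Delta$, then $\ell$ and the block system, and then the pattern and the integer $c$ of Theorem \ref{thm:sim}. The matrix $M_G$ has boundedly many blocks of size $n=O(N^3)$, and it is computed in polynomial time. If the value is $1$, Lemma \ref{lem:yes} gives $\mr M_G\le cn$ over $\mathbb Q$. If $\mr M_G\le Ccn$ over $\mathbb C$, then $r(G)\le C'n$, and the value exceeds $\delta$ by Lemma \ref{lem:no}.
\end{proof}

\section{Three Chains}
\label{sect:three}

The patterns above have a very large donor width. A fixed gap appears much earlier.

\begin{thm}
\label{thm:three}
There are $\varepsilon>0$ and a block pattern whose columns form three chains, such that the following problem is NP-hard. Given an incomplete integer matrix $M$ with this pattern and an integer $r$, distinguish $\mr M\le r$ over $\mathbb Q$ from $\mr M>(1+\varepsilon)r$ over every field of characteristic zero.
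\end{thm}

\begin{proof}
Take Label Cover with $\delta=1/2$. Apply Section \ref{sect:reps} with the pairs $(v,\sigma)$ as indices, so that $U=\bigoplus S_{v,\sigma}$. Let $A_1,\dots,A_t$ be the twelve generators together with one matrix for each matching. That matrix sends $S_{v,\sigma}$ to $S_{v',\pi(\sigma)}$ by the identity for each edge $v\to v'$ of the matching, and it vanishes on the other summands. Let $d=ND$. Change coordinates on $U$ to $(y',y'')$, where $y'_v=\sum_\sigma y_{v,\sigma}$ and $y''=(y_{v,\sigma})_{\sigma\ne\sigma_0}$. This change is unimodular, and $y'$ has $d$ coordinates.

Let $k=t+2$, and define three maps on $U^k$:
\begin{align*}
T_1x&=(x_1,\dots,x_k),\qquad T_2x=(x_k,\dots,x_1),\\
T_3x&=(x_1+\dots+x_k,\ x_2+A_1x_3+\dots+A_tx_k,\ x_3,\dots,x_k).
\end{align*}
Let $E$ be the incomplete coefficient matrix of the equations $y_j''+\sum_{i\le j}X_{ji}\,y_i'=0$, $j\in[k]$, in which the blocks $X_{ji}$ are unknown. Put
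\[
M=\begin{pmatrix}T_2&-I&0\\T_3&0&-I\\E&0&0\\0&E&0\\0&0&E\end{pmatrix},\qquad r=3k\dim U-kd=O(d).
\]
The unknown entries form three block triangles, so each third of the columns is a chain. The kernel of a completion has the form $\{(T_1x,T_2x,T_3x):x\in K\}$, and the rank is $r+kd-\dim K$.

Suppose a labeling satisfies every edge. The sum $H$ of the $S_{v,\sigma}$ that it selects is invariant under every $A_i$. It has dimension $d$ and is given by an equation $y''+Xy'=0$. Fill each $E$ with $X_{jj}=X$ and with zeros in the other unknown blocks. Then $K\supseteq H^k$, so $\mr M\le r$.

Conversely, take a complex completion of rank at most $r+e$, with $e\ge0$. Let $K_{a,j}$ be the projection of $T_aK$ onto the first $j$ components. By the form of $E$, a vector of $K_{a,j}$ is determined by its primed coordinates, so $\dim K_{a,j}\le jd$. Let $H_j\subseteq U$ be the intersection of $K$ with the $j$th summand of $U^k$. Then
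\[
\dim H_j\ge\dim K-\dim K_{1,j-1}-\dim K_{2,k-j}\ge d-e .
\]
The space $H=K_{3,1}$ contains every $H_j$ and has dimension at most $d$. The space $K_{3,2}$ contains $H_1\oplus0$, so its second projection $H'$ has dimension at most $d+e$. Also $H'$ contains $H_2$ and every $A_iH_{i+2}$. Therefore
\[
[A_iH:H]\le[H:H_{i+2}]+[H':H_2]\le3e .
\]

By Lemma \ref{lem:stable}, $\dist(H,U_I)=O(e)$ for some set $I$ of pairs. So $|I|\ge N-O(e/D)$. The map $y\mapsto y'$ is injective on $H$, so its kernel on $U_I$ has dimension $O(e)$. Thus $|I|$ exceeds the number of vertices occurring in $I$ by $O(e/D)$. It follows that all but $O(e/D)$ vertices have exactly one label in $I$.

A violated edge between two such vertices contributes $D$ to $[A_iU_I:U_I]=O(e)$, where $A_i$ belongs to its matching. Hence some labeling violates only $O(e/D)$ edges. If the value is at most $1/2$, this forces $e=\Omega(ND)=\Omega(r)$.
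\end{proof}

\subsection{Two Chains}

For completeness we check that three is the least width in Theorem \ref{thm:three}, unless $\mathrm{P}=\mathrm{NP}$. The recursion below is a two-parameter form of the triangular formula of \cite{W89}, as the conjecture of \cite{CJRW} predicts for these patterns.

\medskip
\noindent
{\bf Proposition.} {\it Over any field, the minimum rank of a matrix of donor width at most two is computed from the ranks of polynomially many known submatrices.}

\begin{proof}
Transpose, so that the rows form two chains. Each row is a linear functional on a member of one of two flags of coordinate subspaces, $0=P_0\subseteq\dots\subseteq P_a=\F^n$ and $0=Q_0\subseteq\dots\subseteq Q_b=\F^n$. Let $V_{ij}=P_i\cap Q_j$, and let $Z_{ij}\subseteq V_{ij}$ be the common kernel of the rows known on $V_{ij}$. The $Z_{ij}$ increase with $i$ and $j$. A subspace $K$ lies in the kernel of some completion exactly when $K\cap V_{ij}\subseteq Z_{ij}$ for all $i,j$.

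Put $\alpha_{ij}=0$ if $ij=0$, and otherwise
\[
\alpha_{ij}=\min_{p\in\{(i-1,j),(i,j-1)\}}\big(\alpha_p+[Z_{ij}:V_p]\big).
\]
By induction, every such $K$ has $\dim(K\cap V_{ij})\le\alpha_{ij}$.

Conversely, we build $K_{ij}\subseteq Z_{ij}$ of dimension $\alpha_{ij}$, with $K_{ij}\cap V_p=K_p$ for both predecessors $p$. Let $S=K_{i-1,j}+K_{i,j-1}$. Both summands meet $V_{i-1,j-1}$ in $K_{i-1,j-1}$, so $S\cap V_p=K_p$. The image of $Z_{ij}\cap V_p$ in $Z_{ij}/S$ thus has dimension $\dim(Z_{ij}\cap V_p)-\alpha_p$. Enlarge the smaller of these two images until the dimensions agree. Two subspaces of equal dimension have a common complement over any field, and we take its preimage as $K_{ij}$. Then $K=K_{ab}$ satisfies all the conditions, so $\mr M=n-\alpha_{ab}$.
\end{proof}

\begin{rem}
Pairing the chains improves the factor in \eqref{eq:w} to $\lceil w/2\rceil$. So for integer inputs over a field of characteristic zero, and assuming $\mathrm{P}\ne\mathrm{NP}$, the infimum of the polynomial time factors at donor width $w$ equals $1$ for $w\le2$, exceeds $1$ for $w\ge3$, tends to infinity with $w$, and is at most $\lceil w/2\rceil$. Our proof gives only very slow growth, and we have not determined the true rate. Theorems \ref{thm:main} and \ref{thm:three} are not proved here in positive characteristic, because Section \ref{sect:inv} uses unitary representations.
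\end{rem}

\begin{thebibliography}{99}
\bibitem{MC} R. Ma and S. Cheng, ``Decomposition approach for low-rank matrix completion,'' arXiv:1006.5252, 2010.
\bibitem{W89} H. J. Woerdeman, ``Minimal rank completions for block matrices,'' \emph{Linear Algebra Appl.}, vol. 121, 1989.
\bibitem{W93} H. J. Woerdeman, ``Minimal rank completions of partial banded matrices,'' \emph{Linear Multilinear Algebra}, vol. 36, 1993.
\bibitem{CJRW} N. Cohen, C. R. Johnson, L. Rodman, and H. J. Woerdeman, ``Ranks of completions of partial matrices,'' \emph{Oper. Theory Adv. Appl.}, vol. 40, pp. 165--185, 1989.
\bibitem{GW} B. Grossmann and H. J. Woerdeman, ``Fractional minimal rank,'' \emph{Linear Multilinear Algebra}, vol. 69, 2021.
\bibitem{YJ} Y. Yao and S. A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049, 2022.
\bibitem{Pee} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol. 16, 1996.
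\bibitem{Shi} Y. Shitov, ``How hard is the tensor rank?'' arXiv:1611.01559, 2016.
\bibitem{CH23} D. Chawin and I. Haviv, ``Improved NP-hardness of approximation for orthogonality dimension and minrank,'' in \emph{Proc. STACS}, 2023.
\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, ``Computational limits for matrix completion,'' in \emph{Proc. COLT}, 2014.
\bibitem{CH25} D. Chawin and I. Haviv, ``New hardness results for low-rank matrix completion,'' arXiv:2506.18440, 2025.
\bibitem{GRT} V. Guruswami, X. Ren, and S. Tang, ``Strong inapproximability for a promise rank problem,'' arXiv:2605.11545, 2026.
\bibitem{Rin} C. M. Ringel, ``Quiver Grassmannians for wild acyclic quivers,'' arXiv:1703.08782, 2017.
\bibitem{EJ} M. Ershov and A. Jaikin-Zapirain, ``Property (T) for noncommutative universal lattices,'' \emph{Invent. Math.}, vol. 179, 2010.
\bibitem{LZ} A. Lubotzky and E. Zelmanov, ``Dimension expanders,'' \emph{J. Algebra}, vol. 319, 2008.
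\bibitem{KN} G. Kempf and L. Ness, ``The length of vectors in representation spaces,'' in \emph{Algebraic Geometry}, Lecture Notes in Math., vol. 732, 1979.
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.
\bibitem{KP} D. Kazhdan and A. Polishchuk, ``Almost invariant subspaces and operators,'' arXiv:2107.08085, 2021.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{Fei} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{AGH} P. Austrin, V. Guruswami, and J. H{\aa}stad, ``$(2+\varepsilon)$-Sat is NP-hard,'' \emph{SIAM J. Comput.}, vol. 46, 2017.
\end{thebibliography}

\end{document}
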